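\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\T}{\mathcal T}
\newcommand{\E}{\mathcal E}
\newcommand{\M}{\mathcal M}
\newcommand{\PX}{\mathcal P(\mathcal X)}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\face}{face}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{The data processing exponent of the $m$-projection\\ and the reverse em problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $m$-projection onto an exponential family is the basic operation of maximum likelihood estimation and of the em algorithm. The generalized Arimoto-Blahut algorithm for the reverse em problem is monotone when this projection expands the divergence by at most a given factor. We ask whether such a factor exists, and what replaces it otherwise. For every exponential family on a finite set, we prove that a divergence $\delta\le1$ becomes $\Theta(\delta^\alpha)$ in the worst case, where $\alpha\in(1/2,1]$ is given by explicit linear programs. We have $\alpha=1$ exactly when the points cut off from the sufficient statistic by any half-space span a face. The best factor is then either $1$ or at least $2$. The same condition decides whether one acceleration parameter makes the algorithm monotone on all mixture families. For hierarchical models it is equivalent to decomposability. We also show that $n^{-\alpha}$ is the minimax rate for estimating the best approximation in a misspecified family. For the Boltzmann machine with three units, this rate is $n^{-2/3}$.
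\end{abstract}

\section{Introduction}
Many procedures in statistics and information theory replace a distribution $P$ by its best approximation in an exponential family $\E$. This approximation is the $m$-projection $\Gamma^{(m)}_{\E}[P]$, which we abbreviate as $\hat P$. For example, the em algorithm minimizes $D(P\|\hat P)$ over a mixture family \cite{Amari}. Maximizing the same quantity is called the reverse em problem. It includes the channel capacity and the degraded wiretap capacity \cite{Toyota,reverse}, and its unconstrained version was studied in \cite{Ay,Rauh}.

Extending \cite{RISB}, the paper \cite{H} treated both problems by one algorithm with an acceleration parameter $\gamma$. In both cases the analysis leads to the inequality
\begin{equation}\label{DPI}
D(\hat P\|\hat Q)\le L\,D(P\|Q).
\end{equation}
With $L=1$, it is the condition for global convergence in the em problem \cite[Section 4]{H}. With $L=1+\gamma$, it is the condition for monotonicity in the reverse em problem, and it was verified with $L=2$ for the wiretap channel \cite[Section 6]{H}.

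However, the $m$-projection is in general not a channel, and little seems to be known about how much it can expand the divergence. The paper \cite[Proposition 5.4]{WW} proved contraction, in the setting of Markov kernels, for exponential families that are also mixture families. Estimates such as those of \cite{BS} deteriorate near the boundary of the simplex. The closest estimate that is uniform up to the boundary is the stability theorem of \cite{SV}. It is stated in total variation, with constants polynomial in the dimension for polytopes of low facet complexity. For a fixed family and $D(P\|Q)\le\delta$, its argument gives a squared Hellinger distance $O(\delta^{1/2}\log(1/\delta))$ between $\hat P$ and $\hat Q$. For the log-concave projection, a H\"older estimate was given in \cite{BaS}.

In this paper, we determine the exact order for every exponential family on a finite set:
\[
\sup\{D(\hat P\|\hat Q): D(P\|Q)\le\delta\}\asymp\delta^{\alpha}\quad(0<\delta\le1),
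\qquad \alpha=\frac{r}{2r-1}.
\]
Here $r\ge1$ is a polyhedral invariant of the sufficient statistic. The exponent always exceeds $1/2$, and no logarithm appears. It can be smaller than $1$ already on four points: the family $p_0^3=p_1p_2p_3$ has $\alpha=3/4$. When $\alpha<1$, we show that the algorithm of \cite{H} itself can fail. For every $\gamma$, there is a mixture family on which a strict local maximizer repels the iteration.

Section \ref{S2} defines $r$ and states the general theorems. Section \ref{S3} applies them to the reverse em problem, Section \ref{S4} to hierarchical models, and Section \ref{S5} to estimation under misspecification. The longer proofs are collected in the appendices.

\section{General setting}\label{S2}
\subsection{The exponent}
Let $\X$ be a set of $N$ points, and let $\PX$ be the set of distributions on $\X$ with full support. We write $v[f]:=\sum_xv(x)f(x)$ for $v,f\in\mathbb R^{\X}$. Fix $\nu\in\PX$ and a linear space $\T\subset\mathbb R^{\X}$ that contains the constants and has dimension at least $2$. Our exponential family is
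\[
\E:=\{\nu e^f/\nu[e^f]: f\in\T\}.
\]
For $P\in\PX$, the projection $\hat P:=\argmin_{Q\in\E}D(P\|Q)$ is the unique element of $\E$ with $\hat P[f]=P[f]$ for all $f\in\T$. It is smooth in $P$, and it satisfies
\begin{equation}\label{Pyth}
D(P\|Q)=D(P\|\hat P)+D(\hat P\|Q)\qquad(Q\in\E).
\end{equation}
We put $\nu_0:=\min\nu$, $\T_+:=\{h\in\T:h\ge0\}$, and $\T^\perp:=\{u:u[f]=0\text{ for all }f\in\T\}$. We also use
\[
J(P,Q):=D(P\|Q)+D(Q\|P),\qquad
H^2(P,Q):=\sum_x\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2,
\]
and recall that $H^2(P,Q)\le D(P\|Q)$. The letters $c,C$ denote positive constants that depend only on $\E$ and may change from line to line.

For $S\subset\X$, we define
\begin{align*}
\aff(S)&:=\{x: f(x)=0\text{ for all }f\in\T\text{ vanishing on }S\},\\
\face(S)&:=\{x: h(x)=0\text{ for all }h\in\T_+\text{ vanishing on }S\}.
\end{align*}
Then $S\subset\aff(S)\subset\face(S)$. When each point is identified with its sufficient statistic, $\aff(S)$ consists of the points in the affine hull of $S$. Likewise, $\face(S)$ consists of the points in the smallest face of the convex hull of $\X$ containing $S$. Such facial sets are the supports of the limits of $\E$ \cite{GMS,RKA}.

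By the Farkas lemma, a point $x\notin S$ belongs to $\face(S)$ if and only if there is a vector $u$ with
\begin{equation}\label{Farkas}
u\in\T^\perp,\qquad u\ge0\text{ on }\X\setminus S,\qquad u(x)>0.
\end{equation}
Since there are finitely many pairs $(S,x)$, there is $K\ge1$ such that
\begin{align}
|f(x)|&\le K\max_S|f| &&\text{for }x\in\aff(S),\ f\in\T,\label{Kaff}\\
h(x)&\le K\max_Sh &&\text{for }x\in\face(S),\ h\in\T_+.\label{Kface}
\end{align}
Indeed, in \eqref{Kaff} the evaluation at $x$ is a linear combination of the evaluations on $S$, and \eqref{Kface} follows from $u[h]=0$.

We define $r=r(\T)$ as the smallest number $\rho\ge1$ such that
\begin{equation}\label{defr}
\face\{h\le1\}\subset\aff\{h\le\rho\}\qquad\text{for all }h\in\T_+,
\end{equation}
and we set $\alpha:=r/(2r-1)$. These numbers do not depend on $\nu$. To calculate them, we call a pair $S\subset U\subset\X$ \emph{critical} when $\face(S)\not\subset\aff(U)$.

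\begin{lemma}\label{LP}
The number $r$ exists and is finite. It is the maximum of $1$ and the values
\begin{equation}\label{prog}
t(S,U):=\max\{t: h\in\T_+,\ h\le1\text{ on }S,\ h\ge t\text{ on }\X\setminus U\}
\end{equation}
over all critical pairs.
\end{lemma}
\begin{proof}
Let $\rho\ge1$. If $(h,t)$ is feasible for a critical pair and $t>\rho$, then $S\subset\{h\le1\}$ and $\{h\le\rho\}\subset U$, so $h$ violates \eqref{defr}. Conversely, if $h$ violates \eqref{defr}, then $(\{h\le1\},\{h\le\rho\})$ is critical and $(h,t)$ is feasible for some $t>\rho$. By \eqref{Kface}, the condition \eqref{defr} holds for $\rho=K$. Hence these feasible linear programs are bounded and attain their optima.
\end{proof}

In particular, $\alpha$ is rational when the sufficient statistic is rational. Our main result is the following.

\begin{theorem}\label{T1}
\textup{(i)} All $P,Q\in\PX$ satisfy
\begin{equation}\label{main}
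D(\hat P\|\hat Q)\le C\big(D(P\|Q)+D(P\|Q)^\alpha\big).
\end{equation}
\textup{(ii)} For every $\delta\in(0,1]$, there are $P,Q\in\PX$ with $D(P\|Q)\le\delta$ and
\[
D(\hat P\|\hat Q)\ge H^2(\hat P,\hat Q)\ge c\,\delta^\alpha.
\]
\end{theorem}

The proof is in Appendix \ref{AB}. The exponent arises in the following way. A distribution $Q$ can have mass of order $\epsilon$ in a direction in which $\hat Q$ has variance only of order $\epsilon^r$. Moving mass $\epsilon^r$ in that direction costs $\epsilon^{2r-1}$ before the projection and $\epsilon^r$ after it. Part (i) says that nothing worse can happen.

\subsection{The best constant}
Let $L(\E)\in[1,\infty]$ be the smallest $L$ such that \eqref{DPI} holds for all $P,Q\in\PX$. For a vector $v$ with $v[1]=0$, we put
\[
\|v\|_Q^2:=\sum_x\frac{v(x)^2}{Q(x)},\qquad
g_Q(v):=\max_{f}\frac{v[f]^2}{\Var_{\hat Q}f}.
\]
Here and in \eqref{var}, $f$ runs over the nonconstant elements of $\T$. The next lemma is the Hessian criterion for relative smoothness \cite{BBT,LFN}, written for our setting.

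\begin{lemma}\label{local}
For $P_s:=Q+sv\in\PX$, we have
\begin{equation}\label{der}
s\frac{d}{ds}D(\hat P_s\|\hat Q)=J(\hat P_s,\hat Q),\qquad
\frac{d^2}{ds^2}D(\hat P_s\|\hat Q)=g_{P_s}(v).
\end{equation}
Moreover,
\begin{equation}\label{var}
L(\E)=\sup_{Q,\,v\ne0}\frac{g_Q(v)}{\|v\|_Q^2}=\sup_{Q,f}\frac{\Var_Qf}{\Var_{\hat Q}f}.
\end{equation}
\end{lemma}
\begin{proof}
Put $f_s:=\log(\hat P_s/\hat Q)\in\T$. Differentiating $\hat P_s[f]=P_s[f]$ gives $\hat P_s[f_s'f]=v[f]$ for all $f\in\T$, and in particular $\hat P_s[f_s']=0$. Hence the first derivative of $D(\hat P_s\|\hat Q)$ is $v[f_s]$, and $sv[f_s]=(\hat P_s-\hat Q)[f_s]=J(\hat P_s,\hat Q)$. The second derivative is $v[f_s']=\hat P_s[(f_s')^2]$, which equals $g_{P_s}(v)$ by the Cauchy-Schwarz inequality.

The second derivative of $D(P_s\|Q)$ is $\|v\|_{P_s}^2$. Letting $s\to0$ in \eqref{DPI} gives one direction of the first equality in \eqref{var}, and integrating twice gives the other. The second equality follows from $\max_vv[f]^2/\|v\|_Q^2=\Var_Qf$.
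\end{proof}

\begin{theorem}\label{T2}
The following conditions are equivalent.
\begin{description}
\item[(E1)] $L(\E)<\infty$.
\item[(E2)] $r=1$.
\item[(E3)] $\aff\{f\le0\}=\face\{f\le0\}$ for every $f\in\T$.
\end{description}
Further, $L(\E)=1$ when $\T$ consists of all functions that are constant on the blocks of a partition of $\X$. In every other case, $L(\E)\ge2$.
\end{theorem}

The proof is in Appendix \ref{AC}. For example, every one-dimensional family satisfies (E3), because a nonempty set $\{f\le0\}$ either lies over an endpoint or spans the line.

\begin{remark}
The families given by partitions are the convex exponential families \cite{MA}, for which contraction is known \cite{WW}. Theorem \ref{T2} shows that no other family comes within a factor $2$ of contraction. For any other family, the condition of \cite{H} can therefore hold on all pairs only if $\gamma\ge1$. The value $\gamma=1$ is that of the original Arimoto-Blahut algorithm.
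\end{remark}

\section{Application to the reverse em problem}\label{S3}
Let $\M$ be a mixture family, i.e., a nonempty intersection of $\PX$ with an affine space. We maximize $\Phi(P):=D(P\|\hat P)$ over $\M$. With $\ell_Q:=\log(Q/\hat Q)$ and $\gamma>0$, the algorithm of \cite[Sections 2.1 and 6.1]{H} is
\begin{equation}\label{alg}
P^{(t+1)}:=\argmin_{P\in\M}\big(\gamma D(P\|P^{(t)})-P[\ell_{P^{(t)}}]\big).
\end{equation}
As in \cite{H}, the relation \eqref{Pyth} gives
\begin{equation}\label{exp}
\Phi(P)-\Phi(Q)=(P-Q)[\ell_Q]+D(P\|Q)-D(\hat P\|\hat Q).
\end{equation}
Put $J_t:=J(P^{(t+1)},P^{(t)})$. The optimality condition for \eqref{alg} implies $(P^{(t+1)}-P^{(t)})[\ell_{P^{(t)}}]=\gamma J_t$. Hence
\begin{equation}\label{step}
\Phi(P^{(t+1)})-\Phi(P^{(t)})=\gamma J_t+D(P^{(t+1)}\|P^{(t)})-D(\hat P^{(t+1)}\|\hat P^{(t)}).
\end{equation}
When (E3) holds, every $\gamma\ge L(\E)-1$ thus makes $\Phi(P^{(t)})$ nondecreasing, for all mixture families and all initial values. The next theorem is the converse.

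\begin{theorem}\label{T3}
Assume that \textup{(E3)} fails. For every $\gamma>0$, there are a one-dimensional mixture family $\M$ and a nondegenerate local maximizer $Q$ of $\Phi$ on $\M$ such that $Q$ is a repelling fixed point of \eqref{alg}. Moreover, $\Phi(P^{(2)})<\Phi(P^{(1)})$ for every $P^{(1)}\in\M\setminus\{Q\}$ close enough to $Q$.
\end{theorem}

The proof is in Appendix \ref{AD}. Nevertheless, Theorem \ref{T1} gives a guarantee for every family once $\gamma$ may depend on the number of iterations. We measure stationarity by $\gamma^2J_t$. For fixed $P^{(t)}$ and $\gamma\to\infty$, this quantity tends to the squared Fisher norm of the gradient of $\Phi$ on $\M$.

\begin{theorem}\label{T4}
There is $\gamma_0>0$, depending only on $\E$, with the following property. For every $\M$, every $P^{(1)}\in\M$, and every integer $t_0\ge1$, the iteration \eqref{alg} with $\gamma=\gamma_0t_0^{1-1/r}$ satisfies
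\[
\frac1{t_0}\sum_{t=1}^{t_0}\gamma^2J_t\le C\,t_0^{-1/r}.
\]
\end{theorem}
\begin{proof}
Let $C_0$ be the constant in \eqref{main}, and put $\gamma_0:=4C_0$. The last divergence in \eqref{step} is at most $\gamma J_t/4+C_0J_t^\alpha$. When $r>1$, we use Young's inequality as in the universal gradient method \cite{Nes}:
\[
C_0J_t^\alpha\le\gamma J_t/4+C\gamma^{-r/(r-1)}\le\gamma J_t/4+C/t_0.
\]
When $r=1$, the resulting bound is trivial. Hence $\Phi(P^{(t+1)})-\Phi(P^{(t)})\ge\gamma J_t/2-C/t_0$. Since $0\le\Phi(P)\le D(P\|\nu)\le\log(1/\nu_0)$, summation gives $\sum_t\gamma J_t\le C$. Multiplying by $\gamma/t_0$ completes the proof.
\end{proof}

\section{Application to hierarchical models}\label{S4}
\subsection{Families of codimension one and faces}
\begin{lemma}\label{circ}
Assume that $\T^\perp$ is spanned by a vector $u$ with at least three nonzero entries. Then
\[
r=\frac{\sum_{x:u(x)>0}u(x)}{\min\{|u(y)|+|u(z)|:\ y\ne z,\ u(y)u(z)>0\}}.
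\]
\end{lemma}
\begin{proof}
By \eqref{Farkas}, $\face(S)=S\cup\supp u$ when $S$ contains $\{u>0\}$ or $\{u<0\}$, and $\face(S)=S$ otherwise. Also, $\aff(U)=U\cup\supp u$ when $U$ misses at most one point of $\supp u$, and $\aff(U)=U$ otherwise. Thus $S\subset U$ is critical exactly when $S$ contains one sign class and $U$ misses two points $y,z$ of the other.

In \eqref{prog}, the relation $u[h]=0$ then gives $t(|u(y)|+|u(z)|)\le\sum_{u>0}u$, since both classes have the same total weight. Equality is attained for $U=\X\setminus\{y,z\}$ by the function $h$ that equals $1$ on the first class, $t$ at $y$ and $z$, and $0$ elsewhere.
\end{proof}

For $u=(3,-1,-1,-1)$, we get $r=3/2$ and $\alpha=3/4$. Next, consider $k\ge2$ binary variables with all interactions of order at most $k-1$. Here $u$ is the $\pm1$-valued parity function, so
\begin{equation}\label{parity}
r=2^{k-2},\qquad \alpha=\frac{2^{k-2}}{2^{k-1}-1}.
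\end{equation}
The case $k=3$ is the fully connected Boltzmann machine with three visible units, and it has $\alpha=2/3$.

\begin{lemma}\label{restr}
If $\mathcal Y=\{h_0=0\}$ is nonempty and $h_0\in\T_+$, then $r(\T|_{\mathcal Y})\le r(\T)$.
\end{lemma}
\begin{proof}
Let $h\in\T$ be nonnegative on $\mathcal Y$. For large $b$, the function $h+bh_0$ belongs to $\T_+$ and exceeds $r(\T)$ outside $\mathcal Y$. Hence, for $S\subset\mathcal Y$, the set $\face(S)$ is the same for $\T$ and for $\T|_{\mathcal Y}$. The same is clear for $\aff(S)$. It remains to apply \eqref{defr} to $h+bh_0$.
\end{proof}

\subsection{Decomposability}
Let $\X=\prod_{i\in V}\X_i$ with $|\X_i|\ge2$. Let $B_1,\dots,B_m$ be subsets that cover $V$, none of which contains another. In the hierarchical model, $\nu$ is uniform and $\T$ is spanned by the functions that depend on only one of $x_{B_1},\dots,x_{B_m}$. The model is decomposable when the $B_j$ are the maximal cliques of a chordal graph.

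We use two standard facts on decomposable models \cite{Lau}. First, the $B_j$ can be arranged in a junction tree, i.e., a tree in which the sets containing any given $i\in V$ form a subtree. Second, $\hat P=\prod_jP_{B_j}/\prod_{jj'}P_{B_j\cap B_{j'}}$, where $jj'$ runs over the edges of this tree and the subscripts denote marginals.

\begin{theorem}\label{T5}
A decomposable model has $L(\E)=m$. Every other hierarchical model has $r\ge2$, so that $\alpha\le2/3$ and $L(\E)=\infty$.
\end{theorem}
\begin{proof}
Assume that the model is decomposable. The formula for $\hat P$ gives
\[
D(\hat P\|\hat Q)=\sum_jD(P_{B_j}\|Q_{B_j})-\sum_{jj'}D(P_{B_j\cap B_{j'}}\|Q_{B_j\cap B_{j'}})\le mD(P\|Q).
\]
For the converse, choose surjections $s_i:\X_i\to\{\pm1\}$ and a product distribution $R\in\E$ under which each $s_i$ has mean zero. Put $\chi_j:=\prod_{i\in B_j}s_i$ and $\chi_I:=\prod_{j\in I}\chi_j$.

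Let $|I|\ge2$. The smallest subtree containing $I$ has two leaves $j,j'\in I$. Choose $a\in B_j$ outside the neighbor of $B_j$ in this subtree, and choose $a'\in B_{j'}$ in the same way. By the junction tree property, each of $a,a'$ lies in exactly one set indexed by $I$, and none of $B_1,\dots,B_m$ contains both. Hence $R[\chi_If]=0$ for all $f\in\T$. Therefore
\[
R_1:=R\sum_{|I|\text{ even}}\chi_I=\frac R2\Big(\prod_j(1+\chi_j)+\prod_j(1-\chi_j)\Big)
\]
is a distribution supported on $\{\chi_1=\dots=\chi_m\}$ with $R_1-R\in\T^\perp$. The function $f=\sum_j\chi_j$ has variance $m$ under $R$ and $m^2$ under $R_1$. Applying \eqref{var} to $Q=(1-\eta)R_1+\eta R$ with $\eta\to0$ gives $L(\E)\ge m$.

Now assume that the model is not decomposable. Join two elements of $V$ when they lie in a common $B_j$. This graph has either a minimal clique contained in no $B_j$, of size $k\ge3$, or a chordless cycle of length $k\ge4$. Restrict these $k$ variables to two common labels, and fix the other variables. This defines the zero set of an element of $\T_+$. In the first case, the restricted model is that of \eqref{parity}. In the second case, it is the pairwise model on the cycle $1,\dots,k$. The further restriction $x_4=\dots=x_k=x_1$ is again such a zero set, and it leaves the model of \eqref{parity} on three variables. In both cases, Lemma \ref{restr} gives $r\ge2$.
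\end{proof}

In particular, a fully visible Boltzmann machine satisfies \eqref{DPI} for some $L$ if and only if its graph is a forest.

\begin{remark}
The Markov chain model in \cite[Section 6.2]{H} is the case $m=2$, which explains the constant $2$ found there. For other characterizations of decomposability, see \cite{GMS,Lau}. Since $r$ does not depend on $\nu$, the constant $L(\E)$ remains finite when a decomposable model is multiplied by any positive weight, although the product formula for $\hat P$ is then lost. Matrix scaling is an example.
\end{remark}

\section{Application to estimation under misspecification}\label{S5}
Suppose that we observe $n$ independent samples from an arbitrary $P\in\PX$ and report $Q_n\in\E$. By \eqref{Pyth}, the excess logarithmic loss over the best element of $\E$ is $D(\hat P\|Q_n)$.

\begin{theorem}\label{T6}
For all $n\ge1$,
\[
c\,n^{-\alpha}\le\inf_{Q_n}\sup_{P\in\PX}\mathbb E\,D(\hat P\|Q_n)\le C\,n^{-\alpha}.
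\]
The same bounds hold for the loss $H^2(\hat P,Q_n)$.
\end{theorem}
\begin{proof}
Let $n_x$ be the count of $x$, and put $P_n(x):=(n_x+1)/(n+N)$. Since $\mathbb E(n_x+1)^{-1}\le((n+1)P(x))^{-1}$, Jensen's inequality gives the standard bound
\[
\mathbb E\,D(P\|P_n)\le\log\mathbb E\sum_x\frac{P(x)^2}{P_n(x)}\le\log\frac{n+N}{n+1}\le\frac Nn.
\]
The upper bound follows for $Q_n:=\hat P_n$ from \eqref{main} and the concavity of $z^\alpha$.

For the lower bound we use Le Cam's two-point method. Take $P,Q$ from Theorem \ref{T1}(ii) with $\delta=1/(2n)$. By Pinsker's inequality, their $n$-fold products have total variation distance at most $1/2$. Hence, under one of them, $Q_n$ is at Hellinger distance at least $H(\hat P,\hat Q)/2$ from its target with probability at least $1/4$. Since $H^2\le D$, both claims follow.
\end{proof}

\begin{remark}
For fixed $P$, the asymptotic risk has order $1/n$ \cite{Sheena}. Theorem \ref{T6} shows that this order can be achieved uniformly in $P$ exactly under (E3). Gaps between estimators inside and outside a model are known for logistic regression \cite{HKL,MG}. Here the gap occurs for one fixed family on a finite set and persists as $n\to\infty$, since $P_n$ itself has expected excess loss at most $N/n$.
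\end{remark}

\section{Conclusion}
One polyhedral invariant $r$ determines the worst-case expansion of the divergence by the $m$-projection and the minimax rate under misspecification. It also decides whether the reverse em problem has an acceleration parameter that works on all mixture families.

Several questions remain. First, we have not controlled how the constants in Theorem \ref{T1} grow with the dimension. Second, the mixture family in Theorem \ref{T3} depends on $\gamma$, and we do not know whether the unconstrained problem $\M=\PX$ always admits a monotone choice. Third, we do not know whether the rate in Theorem \ref{T4} is optimal. Finally, a quantum version would need additional assumptions, because the maximum entropy inference can be discontinuous there \cite{Weis}.

\appendix
\section{Useful lemmas}\label{AA}
The first lemma is used for the upper bound.

\begin{lemma}\label{mass}
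After enlarging $K$, the following statements hold.

\textup{(a)} For all $P\in\PX$ and $x\in\X$, we have $x\in\face\{\hat P\ge P(x)/K\}$.

\textup{(b)} Let $R=\nu e^f\le1$ with $f\in\T$, and let $0<p\le1$. If $x\in\face\{R\ge p\}$, then
\[
R(x)\ge(\nu_0p)^K\qquad\text{and}\qquad x\in\aff\{R\ge(\nu_0p)^r\}.
\]
\end{lemma}
\begin{proof}
(a) For each pair with $x\notin\face(S)$, fix $h_{S,x}\in\T_+$ that vanishes on $S$ and equals $1$ at $x$. Take $K\ge\sum_yh_{S,x}(y)$ for all these pairs. If $x\notin\face(S)$ for $S=\{\hat P\ge P(x)/K\}$, then
\[
P(x)\le P[h_{S,x}]=\hat P[h_{S,x}]<\frac{P(x)}K\sum_yh_{S,x}(y)\le P(x),
\]
which is a contradiction.

(b) The function $h:=-f-\log\nu_0$ satisfies $e^{-h}\le R\le e^{-h}/\nu_0$, so $h\in\T_+$. With $t:=-\log(\nu_0p)>0$, we have $\{R\ge p\}\subset\{h\le t\}$. Now \eqref{Kface} gives $h(x)\le Kt$, and \eqref{defr} applied to $h/t$ gives $x\in\aff\{h\le rt\}$. Both claims follow from $R\ge e^{-h}$.
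\end{proof}

The second lemma supplies the extremal distributions.

\begin{lemma}\label{witness}
Assume that $r>1$. There are $f\in\T$, a nonzero $u\in\T^\perp$, and a vector $v$ with $v[1]=0$ and $v[f]=1$ for which the following holds. For every small $\epsilon>0$, there is $Q\in\PX$ such that $Q+\epsilon^rv\in\PX$ and
\begin{equation}\label{wit}
Q-\hat Q=\epsilon u,\qquad \hat Q[f^2]\le C\epsilon^r,\qquad \|u\|_Q^2+\|v\|_Q^2\le C/\epsilon.
\end{equation}
\end{lemma}
\begin{proof}
By Lemma \ref{LP}, choose a critical pair $(S,U)$ and a function $h$ attaining $t(S,U)=r$. The set $S$ is nonempty because $\face(\emptyset)=\emptyset$. If $b:=\min h$ were positive, then $h+b(h-1)$ would be feasible with the larger value $r+b(r-1)$. Hence $h(x_0)=0$ for some $x_0$, and $x_0\in U$.

Choose $x\in\face(S)\setminus\aff(U)$, and $f\in\T$ with $f=0$ on $U$ and $f(x)=1$. Put $v:=1_x-1_{x_0}$. Take $u$ from \eqref{Farkas}, scaled so that $|u|\le\nu_0/2$.

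The distribution $R:=\nu\epsilon^h/\nu[\epsilon^h]\in\E$ satisfies $\nu_0\epsilon^h\le R\le\epsilon^h/\nu_0$. Put $Q:=R+\epsilon u$. On $S$ we have $R\ge\nu_0\epsilon$, and outside $S$ we have $u\ge0$. Therefore $Q\ge R/2$ and $Q\ge\epsilon|u|$ everywhere. In particular, $Q\in\PX$, $\hat Q=R$, $Q(x)\ge c\epsilon$, and $Q(x_0)\ge\nu_0/2$. This gives $Q+\epsilon^rv\in\PX$ and the first and third relations in \eqref{wit}. The second holds because $h\ge r$ wherever $f\ne0$.
\end{proof}

\section{Proof of Theorem \ref{T1}}\label{AB}
\noindent\textbf{Step 1:}\quad We first reduce the symmetrized divergence to one point. Write $J:=J(P,Q)$ and $\hat J:=J(\hat P,\hat Q)$, and assume that $\hat J>0$. Since $f:=\log(\hat P/\hat Q)$ belongs to $\T$, we have $\hat J=(P-Q)[f]$. Choose a point $x$ whose term in this sum is at least $\hat J/N$. Exchanging $P$ and $Q$ if necessary, we have $p:=P(x)>q:=Q(x)$ and $f(x)>0$. With $d:=p-q$,
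\begin{equation}\label{one}
\hat J\le Nd\,f(x),\qquad \frac{d^2}{p}\le d\log\frac pq\le J.
\end{equation}

\noindent\textbf{Step 2:}\quad We prove that $\hat J\le CJ^\alpha$ when $\hat J\le p/(4K)$. For this purpose we use the geometric mean $R:=(\hat P\hat Q)^{1/2}$, which has the form required in Lemma \ref{mass}(b). If $\hat P(y)\ge p/K$, then
\[
\big|\hat P(y)^{1/2}-\hat Q(y)^{1/2}\big|\le\hat J^{1/2}\le\tfrac12\hat P(y)^{1/2},
\]
so $R(y)\ge p/(2K)$. By Lemma \ref{mass}(a), $x\in\face\{R\ge p/(2K)\}$. By Lemma \ref{mass}(b) and \eqref{Kaff}, there is a point $y$ with $R(y)\ge cp^r$ and $|f(y)|\ge f(x)/K$. All terms of
\[
\hat J=\sum_z2R(z)f(z)\sinh\frac{f(z)}2
\]
are nonnegative, so $\hat J\ge cp^rf(x)\sinh(f(x)/2K)$. Comparing with \eqref{one}, we obtain
\[
\sinh\frac{f(x)}{2K}\le\frac{Cd}{p^r}.
\]
Since $2r-1\ge1$, we have $\sinh z\ge cz^{2r-1}$ for $z\ge0$. Thus $f(x)\le C(d/p^r)^{1/(2r-1)}$, and \eqref{one} gives
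\[
\hat J\le Cd\,(d/p^r)^{1/(2r-1)}=C(d^2/p)^\alpha\le CJ^\alpha.
\]

\noindent\textbf{Step 3:}\quad We prove (i) for $r=1$. Fix $Q$ and $v$, and let $P=Q+sv$. For small $s$ the assumption of Step 2 holds, so $\hat J\le CJ$. Dividing by $s^2$ and letting $s\to0$, we get $g_Q(v)\le C\|v\|_Q^2$ from \eqref{der}. Hence $L(\E)\le C$ by \eqref{var}.

\medskip\noindent\textbf{Step 4:}\quad For $r>1$, we prove that all $P,Q$ satisfy
\begin{equation}\label{sym}
\hat J\le C(J+J^\alpha).
\end{equation}
By Step 2, we may assume that $p<4K\hat J$. Both parts of Lemma \ref{mass}, applied to $Q$, give $\hat Q(x)\ge(\nu_0q/K)^K$. Hence
\[
f(x)\le K\log\frac pq+K\log\frac K{\nu_0p}.
\]
We have $d\le\sqrt{pJ}$ by \eqref{one}. Also, $\sqrt p\log(K/(\nu_0p))\le Cp^{1/(2r)}$ because $r>1$. Therefore \eqref{one} yields
\[
\hat J\le NKJ+CJ^{1/2}p^{1/(2r)}\le NKJ+CJ^{1/2}\hat J^{1/(2r)}.
\]
One of the last two terms is at least $\hat J/2$. Thus $\hat J\le2NKJ$ or $\hat J\le CJ^{r/(2r-1)}$, which proves \eqref{sym}.

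\medskip\noindent\textbf{Step 5:}\quad We deduce (i) for $r>1$. Put $P_s:=Q+s(P-Q)$, $\Delta:=D(P\|Q)$, and
\[
a(s):=\frac{d}{ds}D(P_s\|Q)=\frac{J(P_s,Q)}s.
\]
The function $a$ is nonnegative and nondecreasing, and $\int_0^1a=\Delta$. By \eqref{der} and \eqref{sym},
\[
D(\hat P\|\hat Q)=\int_0^1J(\hat P_s,\hat Q)\frac{ds}s\le C\Delta+C\int_0^1a(s)^\alpha s^{\alpha-1}ds.
\]
On $[0,1/2]$ we have $a\le2\Delta$, so this part of the last integral is at most $(2\Delta)^\alpha/\alpha$. The part over $[1/2,1]$ is at most $2\int_0^1a^\alpha\le2\Delta^\alpha$ by Jensen's inequality. This proves \eqref{main}.

\medskip\noindent\textbf{Step 6:}\quad We prove (ii). When $r=1$, take $Q=\nu$ and $P\propto\nu e^{sf}$ with a nonconstant $f\in\T$. Both belong to $\E$, and $D(P\|Q)$ and $H^2(P,Q)$ both have order $s^2$ as $s\to0$.

When $r>1$, take $f,v,Q$ from Lemma \ref{witness} and put $P:=Q+\epsilon^rv$. Then
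\[
D(P\|Q)\le\|P-Q\|_Q^2\le C\epsilon^{2r-1}.
\]
With $w:=\hat P^{1/2}-\hat Q^{1/2}$, we have $\hat P-\hat Q=2\hat Q^{1/2}w+w^2$. Writing $H:=H(\hat P,\hat Q)$, we get
\[
\epsilon^r=(\hat P-\hat Q)[f]\le2H\,\hat Q[f^2]^{1/2}+H^2\max|f|\le C(H\epsilon^{r/2}+H^2).
\]
Hence $H^2\ge c\epsilon^r$. Taking $\epsilon$ to be a small constant multiple of $\delta^{1/(2r-1)}$ proves (ii). \qed

\section{Proof of Theorem \ref{T2}}\label{AC}
\noindent\textbf{Step 1:}\quad We prove the equivalences and treat partitions. Theorem \ref{T1} gives the equivalence of (E1) and (E2). The condition (E3) with $f=h-1$ implies (E2). Conversely, (E3) is trivial when $f\ge0$, and otherwise it follows from (E2) with $h=1+f/|\min f|$.

If $\T$ comes from a partition, then $f\in\T$ implies $f^2\in\T$. Hence $\Var_Qf=\Var_{\hat Q}f$, and $L(\E)=1$. From now on, we assume that $\T$ does not come from a partition and that $L:=L(\E)$ is finite.

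\medskip\noindent\textbf{Step 2:}\quad We select an affine dependence. Let $\X'$ contain one point from each class of points that $\T$ does not distinguish. By assumption, some nonzero $u\in\T^\perp$ is supported on $\X'$. We can choose it so that $A:=\{u<0\}$ consists of vertices of the convex hull. Indeed, this is automatic if all points of $\X'$ are vertices, and otherwise we write a non-vertex as a convex combination of vertices. Among such vectors, take one for which $A$ is minimal.

A vertex is not a convex combination of other points, so $|A|\ge2$. Scale $u$ so that $\min_A|u|=1$, and let $x\in A$ attain this minimum. Put $F:=\face(A\setminus\{x\})$. The minimality of $A$ and \eqref{Farkas} on $\X'$ imply $F\cap\X'=A\setminus\{x\}$. Thus $x$ and $\{u>0\}$ lie outside $F$, and
\[
b:=\sum_{u>0}u=\sum_A|u|\ge2.
\]

\noindent\textbf{Step 3:}\quad We prove $L\ge b$. For any distribution $P$, not necessarily of full support, let $G(P)$ be the minimum of $D(P'\|\nu)$ over all distributions $P'$ with $P'-P\in\T^\perp$. The function $G$ is convex and lower semicontinuous, so it is continuous along segments. On $\PX$ it equals $D(\hat P\|\nu)$, which differs from $D(\hat P\|\hat Q)$ by an affine function of $P$. By Lemma \ref{local}, the function
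\[
\Theta(P):=L\,D(P\|\nu)-G(P)
\]
is convex on $\PX$. Taking limits along segments from $\nu$, we see that it is convex on the closed simplex.

Let $P_0$ be $\nu$ conditioned on $F$. Every distribution $P'$ with $P'-P_0\in\T^\perp$ is supported on $F$, so $G(P_0)=D(P_0\|\nu)$. Put $P_\epsilon:=(1-\epsilon)P_0+\epsilon1_x$. For small $\epsilon$, the vector $P_\epsilon+\epsilon u$ is a distribution that vanishes at $x$. Hence
\begin{align*}
D(P_\epsilon\|\nu)&=D(P_0\|\nu)+\epsilon\log\epsilon+O(\epsilon),\\
G(P_\epsilon)\le D(P_\epsilon+\epsilon u\|\nu)&=D(P_0\|\nu)+b\,\epsilon\log\epsilon+O(\epsilon).
\end{align*}
Therefore $\Theta(P_\epsilon)-\Theta(P_0)\ge(b-L)\epsilon\log(1/\epsilon)-O(\epsilon)$. By convexity, the left-hand side is at most $\epsilon(\Theta(1_x)-\Theta(P_0))$. Letting $\epsilon\to0$ gives $L\ge b\ge2$. \qed

\section{Proof of Theorem \ref{T3}}\label{AD}
\noindent\textbf{Step 1:}\quad We construct the mixture family. Since $r>1$, we can take $f,u,v,Q$ from Lemma \ref{witness}. Because $Q-\hat Q=\epsilon u$, the functions $\ell_Q$ and $u$ have the same signs and the same zeros. Hence $u[\ell_Q]>0$ and $\max|\ell_Q|\le Cu[\ell_Q]$. The number $b:=v[\ell_Q]/u[\ell_Q]$ is therefore bounded independently of $\epsilon$. By \eqref{wit}, the vector $w:=v-bu$ satisfies
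\[
w[1]=w[\ell_Q]=0,\qquad w[f]=1,\qquad \|w\|_Q^2\le C/\epsilon,\qquad g_Q(w)\ge c\epsilon^{-r}.
\]
Thus $\lambda:=g_Q(w)/\|w\|_Q^2\ge c\epsilon^{1-r}$. Fix $\epsilon$ so small that $\lambda>1+2\gamma$, and put $\M:=\{Q+sw:s\in\mathbb R\}\cap\PX$.

\medskip\noindent\textbf{Step 2:}\quad We linearize the iteration. Put $\varphi(s):=\Phi(Q+sw)$. By \eqref{exp} and \eqref{der},
\[
\varphi'(s)=w[\ell_{Q+sw}],\qquad \varphi'(0)=0,\qquad \varphi''(0)=(1-\lambda)\|w\|_Q^2<0.
\]
Hence $Q$ is a nondegenerate local maximizer on $\M$. Put $\psi(s):=w[\log(Q+sw)]$, which is strictly increasing with $\psi'(0)=\|w\|_Q^2$. The update \eqref{alg} maps $s$ to the solution $s_+$ of $\gamma(\psi(s_+)-\psi(s))=\varphi'(s)$. Therefore
\[
s_+=\Big(1-\frac{\lambda-1}{\gamma}\Big)s+O(s^2).
\]
The multiplier is smaller than $-1$, so $Q$ is repelling. Finally, $\varphi(s_+)-\varphi(s)=\frac12\varphi''(0)(s_+^2-s^2)+O(|s|^3)$ is negative for all small $s\ne0$. \qed

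\end{document}
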